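# Spurious frequencies of the multiple reciprocity boundary element method on Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple reciprocity boundary element method (MRBEM) uses a real fundamental solution of the Helmholtz equation. Its single-layer equation is singular at the Dirichlet eigenfrequencies and also at spurious frequencies. We count the latter on bounded Lipschitz domains. In two and three dimensions, every continuous family of real symmetric fundamental solutions produces at least as many spurious frequencies as true ones, up to an additive constant. For the MRBEM kernel on a strictly star-shaped domain, the spurious frequencies obey Weyl's law. On an arbitrary planar Lipschitz domain, their number below $k$ is of exact order $k^2$. For almost every unit of length in the logarithmic kernel, it lies asymptotically between $|\Omega|k^2/4\pi$ and $(2|\operatorname{conv}\Omega|-|\Omega|)k^2/4\pi$. Both constants are optimal among simply connected domains, so Weyl's law can fail by an arbitrarily large factor.

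*Keywords:* Helmholtz equation; Boundary element method; Multiple reciprocity method; Spurious frequency; Weyl's law; Coercivity

## 1. Introduction

Boundary element methods are widely used for Helmholtz-type equations because they place the unknowns on the boundary. The multiple reciprocity method (MRM, see [18]) has the further attraction that its kernel is real and is a power series in $k^2$. Real kernels, however, make the boundary equation singular at some wavenumbers for which the boundary value problem is well posed. These are called *spurious frequencies*.

Earlier studies of this phenomenon deal mainly with special geometries or with filtering. In the article by S.R. Kuo et al. (see [14]), the spurious frequencies of the real-part method are computed for a disk, and J.T. Chen et al. (see [3]) do the same for the MRM. In [4], holes in the domain are shown to contribute spurious frequencies. In the article by I.L. Chen et al. (see [2]), exterior constraints are added to filter them out. We know of no result that counts them on a general domain, or that decides whether a better real kernel could avoid them.

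This paper starts from the work of B. Li and S. Liu (see [15]) on the control problem

$$\min_u\ \tfrac12\|y-y_z\|^2_{L^2(\Omega)}+\tfrac\gamma2\|u\|^2_{L^2(\Omega)},\qquad \Delta y+k^2y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

Every step of their conjugate gradient algorithm solves equations of the form

$$b_k(\sigma,\sigma'):=\int_\Gamma\int_\Gamma G_k(x,x')\sigma(x')\overline{\sigma'(x)}\,d\Gamma_{x'}d\Gamma_x=\langle F,\overline{\sigma'}\rangle,\qquad \forall\sigma'\in H^{-1/2}(\Gamma). \tag{1.2}$$

Their kernel is a long partial sum of the series

$$G_k=-\frac1{2\pi}\sum_{j=0}^\infty\frac{(-k^2r^2)^j}{4^j(j!)^2}\Big(\ln\frac r\ell-\sum_{l=1}^j\frac1l\Big),\qquad r=|x-x'|, \tag{1.3}$$

with the unit of length $\ell=1$. We work with the full series. In [15], the solvability of (1.2) is attributed to the Lax–Milgram theorem. We shall see that this is not valid for all $k$.

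Let $N(k)$ count the Dirichlet eigenfrequencies in $(0,k]$, and let $N_{sp}(k)$ count the spurious frequencies in $(0,k)$. For a bounded Lipschitz domain $\Omega\subset R^d$, $d=2,3$, we prove the following.

(a) No continuous family of real symmetric fundamental solutions has fewer spurious frequencies than true ones, up to an additive constant. For the MRM kernel, $N_{sp}(k)\geqslant N(k)-1$.

(b) For the MRM kernel on a strictly star-shaped domain, $N_{sp}(k)=N(k)+O(k^{d-1}\ln k)$.

(c) For $d=2$ and every $\ell$, $N_{sp}(k)=O(k^2)$. For almost every $\ell$,

$$|\Omega|\leqslant\liminf_{k\to\infty}\frac{4\pi N_{sp}(k)}{k^2}\leqslant\limsup_{k\to\infty}\frac{4\pi N_{sp}(k)}{k^2}\leqslant2|\operatorname{conv}\Omega|-|\Omega|. \tag{1.4}$$

(d) Neither bound in (1.4) can be improved as a function of the two areas, even for simply connected domains.

(e) For a simply connected planar domain and a fixed $k$ that is not a Dirichlet eigenfrequency, (1.2) is coercive exactly when $\ell$ exceeds a finite threshold.

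Our arguments draw on several earlier ideas. Following the negative index of a boundary operator as $k$ varies is due to L. Friedlander (see [10]). J.-P. Eckmann and C.-A. Pillet (see [8,9]) used the real part of the single-layer operator in this way to prove inside–outside duality, and our Theorem 3.1 is close to their argument. For smooth star-shaped obstacles, the mechanism behind (b) corresponds to the monotonicity of scattering phases (see [12]) and the asymptotics of the total phase (see [13]). These monotonicity arguments do not apply to general domains, and (c) and (d) are the main results of the paper. Obtaining lower bounds for a determinant by averaging over a parameter is familiar from resonance theory (see [5]).

The paper is arranged as follows. Section 2 defines the spurious frequencies and gives the basic estimates. Section 3 proves (a) and (e), and Section 4 proves (b). The upper estimates (c) are derived in Section 5. Section 6 gives the example that proves (d).

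## 2. Boundary variational equation

Throughout, $\Omega\subset R^d$, $d=2,3$, is a bounded Lipschitz domain with outward normal $n$. We identify $X=H^{-1/2}(\Gamma)$ with the distributions in $H^{-1}(R^d)$ that are supported on $\Gamma$. Standard facts about layer potentials are taken from [16]. We shall use the Weyl–Courant formula (see [17])

$$N(k)=(2\pi)^{-d}\omega_d|\Omega|k^d+O(k^{d-1}\ln k), \tag{2.1}$$

where $\omega_d$ is the volume of the unit ball.

### 2.1. Real kernels

Let $E_k(r)$ be $\frac i4H_0^{(1)}(kr)$ for $d=2$ and $e^{ikr}/4\pi r$ for $d=3$. The *MRM kernel* is

$$G_k=\operatorname{Re}E_k+c(k)\operatorname{Im}E_k,\qquad c(k)=\begin{cases}\alpha+\frac2\pi\ln k,&d=2,\\0,&d=3,\end{cases} \tag{2.2}$$

where $\alpha=\frac2\pi(\ln\frac\ell2+\gamma_E)$ and $\gamma_E$ is Euler's constant. For $d=2$, the series for $Y_0$ shows that (2.2) equals (1.3).

More generally, a family of kernels is *admissible* if it has the form $\operatorname{Re}E_k+R_k(x,x')$ on $U\times U$, for some neighbourhood $U$ of $\overline\Omega$. Here $R_k$ is real and symmetric, solves the Helmholtz equation in each variable, and is continuous in $k$, locally uniformly on $U\times U$. Thus an admissible family is simply a continuous family of real symmetric fundamental solutions.

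For such a family, $b_k$ is Hermitian, is norm continuous in $k$, and is the sum of a coercive form and a compact form. Let $\nu(k)$ be its negative index, that is, the largest dimension of a subspace on which it is negative definite. We write $G_k\sigma$ for the potential of $\sigma$.

**Lemma 2.1.** *Let $v\in H^1(R^d)$ have compact support in $U$ and zero trace on $\Gamma$. Suppose that $(-\Delta-\kappa^2)v=\sigma+\rho$ with $\sigma\in X$ and $\rho\in L^2$. Then, for all $\sigma'\in X$,*

$$G_k\sigma=v+G_k\big[(k^2-\kappa^2)v-\rho\big],\qquad b_k(\sigma,\sigma')=\int\big[(k^2-\kappa^2)v-\rho\big]\overline{G_k\sigma'}\,dx. \tag{2.3}$$

**Proof.** Since $v$ has compact support, $v=G_k[(-\Delta-k^2)v]$. This is the first identity. For the second, pair it with $\overline{\sigma'}$, and use the symmetry of $G_k$ and $v|_\Gamma=0$. □

Let $m(k)$ be the multiplicity of $k^2$ as a Dirichlet eigenvalue, and let $\mathcal T_k$ be the space of normal derivatives $\partial_n\varphi$ of the corresponding eigenfunctions. By Lemma 2.1, the potential of $\partial_n\varphi$ is the zero extension of $\varphi$. Conversely, if $\sigma\in\ker b_k$, then $G_k\sigma|_\Omega$ lies in the Dirichlet eigenspace. Hence

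$$\ker b_k=\mathcal T_k\oplus\mathcal S_k,\qquad \dim\mathcal T_k=m(k),\qquad \mathcal S_k=\{\sigma\in X:\ G_k\sigma=0\text{ in }\Omega\}. \tag{2.4}$$

We call $k$ *spurious* of multiplicity $s(k)=\dim\mathcal S_k$ when this number is positive, and we set $N_{sp}(k)=\sum_{0<\kappa<k}s(\kappa)$.

The MRM form is an even entire function of $k$. For $d=3$ it is coercive at $k=0$. For $d=2$ it is coercive at $k=i\kappa_0$, $\kappa_0=2e^{-\gamma_E}/\ell$, where its kernel equals $E_{i\kappa_0}$. By the analytic Fredholm theorem, its singular frequencies form a discrete set.

### 2.2. Fourier representation

For $\operatorname{Im}z>0$, the form with kernel $E_z$ is

$$a_z(\sigma,\sigma)=(2\pi)^{-d}\int\frac{|\hat\sigma(\xi)|^2}{|\xi|^2-z^2}\,d\xi.$$

Its boundary value at $k>0$ is $p_k+iq_k$. Here $p_k$ is the principal value integral and

$$q_k(\sigma,\sigma)=\frac{\pi k^{d-2}}{2(2\pi)^d}\int_{S^{d-1}}|\hat\sigma(k\omega)|^2\,d\omega\geqslant0.$$

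The MRM form is $b_k=p_k+c(k)q_k$.

For a large parameter $K$, we equip $X$ with the equivalent norm $\|\sigma\|_K^2=a_{iK}(\sigma,\sigma)$. Let $A(z)$, $P(k)$, $Q(k)$ and $B(k)$ be the operators representing these four forms, so that $A(iK)=I$. The trace norm is denoted by $\|\cdot\|_1$. Constants may depend on $\Omega$ and on a bound for $|\alpha|$, but not on $K$.

**Lemma 2.2.** *For $K/4\leqslant k\leqslant8K$, the MRM form satisfies*

$$\|Q(k)\|_1\leqslant CK^{d-1},\qquad \nu(k)\leqslant CK^{d-1}\ln K. \tag{2.5}$$

*If $d=2$, then also*

$$\|A(z)-I\|_1\leqslant CK\ln K\qquad\text{for }K/4\leqslant|z|\leqslant8K,\quad \operatorname{Im}z\geqslant0. \tag{2.6}$$

**Proof.** Let $e_\xi$ be the functional $\sigma\mapsto\hat\sigma(\xi)$. Test $\sigma$ against $\chi e^{-i\xi\cdot x}$, where $\chi$ is a cutoff that equals one near $\Gamma$ and is supported within distance $(K+|\xi|)^{-1}$ of $\Gamma$. The support of $\chi$ has measure $O((K+|\xi|)^{-1})$. This gives

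$$\|e_\xi\|^2+\|\nabla_\xi e_\xi\|^2\leqslant C(K+|\xi|).$$

Set $M(t)=(2\pi)^{-d}t^{d-1}\int_{S^{d-1}}e_{t\omega}^*e_{t\omega}\,d\omega\geqslant0$. Then $\|M(t)\|_1\leqslant Ct^{d-1}(K+t)$, and $\|M'(t)\|_1\leqslant CK^d$ for $t$ comparable to $K$. Since $Q(k)=\pi M(k)/2k$, the first bound in (2.5) follows. Moreover,

$$A(z)-I=\int_0^\infty\Big(\frac1{t^2-z^2}-\frac1{t^2+K^2}\Big)M(t)\,dt.$$

The part $t\leqslant16K$ has trace norm $O(K^{d-1}\ln K)$. To see this, integrate norms when $t$ is at distance more than one from $\pm z$. Near a pole, subtract $M(|\operatorname{Re}z|)$ and use the bound on $M'$.

For $d=2$, the part $t>16K$ has trace norm $O(K)$, which proves (2.6). For real $z$ this part is nonnegative in both dimensions. Thus $B(k)\geqslant I+Y$ with $\|Y\|_1\leqslant CK^{d-1}\ln K$, and so $\nu(k)\leqslant\|Y\|_1$. □

## 3. Existence of spurious frequencies

We first show that no admissible kernel avoids spurious frequencies.

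**Theorem 3.1.** *For every admissible family on an interval $[k',k'']$,*

$$\sum_{k'\leqslant k<k''}s(k)\ \geqslant\sum_{k'<k\leqslant k''}m(k)+\nu(k'')-\nu(k'). \tag{3.1}$$

**Proof.** Fix $\kappa$, and let $X=X_-\oplus\ker b_\kappa\oplus X_+$ be the spectral decomposition of $b_\kappa$. Let $\sigma=\partial_n\varphi\in\mathcal T_\kappa$ and $\varepsilon=k^2-\kappa^2$. As $k\to\kappa$, Lemma 2.1 gives

$$b_k(\sigma,\sigma)=\varepsilon(1+o(1))\|\varphi\|^2_{L^2(\Omega)},\qquad |b_k(\sigma,\sigma')|\leqslant C|\varepsilon|\,\|\sigma\|\,\|\sigma'\|.$$

For small $\varepsilon>0$, the form $b_k$ is therefore positive on $\mathcal T_\kappa\oplus X_+$, which has codimension $\nu(\kappa)+s(\kappa)$. For small $\varepsilon<0$, it is negative on $\mathcal T_\kappa\oplus X_-$. Consequently

$$\nu(\kappa+0)\leqslant\nu(\kappa)+s(\kappa),\qquad \nu(\kappa-0)\geqslant\nu(\kappa)+m(\kappa), \tag{3.2}$$

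where $\kappa\pm0$ denotes any sufficiently close point to the right or left of $\kappa$.

We may assume that the left side of (3.1) is finite. Let $k'=t_0<\dots<t_J=k''$ include all singular frequencies. The index is constant on each interval $(t_{j-1},t_j)$, so

$$\nu(t_j)+m(t_j)\leqslant\nu(t_{j-1})+s(t_{j-1}).$$

Summation gives (3.1). □

In the rest of the paper, the kernel is the MRM kernel. Let $X_h\subset X$ be boundary element spaces that approximate every element of $X$ as $h\to0$, and let $B_h(k)$ be the stiffness matrix of (1.2).

**Corollary 3.1.** *For every $k>0$, we have $N_{sp}(k)\geqslant N(k)-1$. If $d=3$ or $\ell>\operatorname{diam}\Omega$, the $j$th spurious frequency is strictly smaller than the $j$th Dirichlet eigenfrequency for every $j$. For fixed $k$ and all small $h$, the function $\det B_h$ has at least $2N(k)-1$ zeros in $[0,k]$, counted with multiplicity.*

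**Proof.** The proof of Theorem 3.1 applies with $k'=0$. The Laplace form $b_0$ is positive on densities of mean zero, so $\nu(0)+s(0)\leqslant1$. It is coercive if $d=3$ or $\ell>\operatorname{diam}\Omega$. This proves the first two assertions.

Let $\nu_h\leqslant\nu$ be the negative index of $B_h$. To the left of each Dirichlet eigenfrequency $\kappa\leqslant k$, fix a nearby point at which (3.2) holds. For small $h$, we have $\nu_h=\nu$ at these finitely many points. Hence the total decrease of $\nu_h$ on $[0,k]$ is at least $N(k)$.

Since $\nu_h\geqslant0$ and $\nu_h(0)\leqslant1$, the total variation of $\nu_h$ is at least $2N(k)-1$. The eigenvalues of $B_h$ can be arranged in analytic branches. A zero of a branch contributes at most its order to this variation. □

At a single wavenumber, the Lax–Milgram argument of [15] can be rescued.

**Theorem 3.2.** *Let $\Omega\subset R^2$ be simply connected, and let $k>0$ satisfy $m(k)=0$. There is $\ell_*(k)\in(0,\infty)$ such that $b_k$ is coercive if and only if $\ell>\ell_*(k)$. The threshold $\ell_*(k)$ tends to infinity as $k$ increases to any Dirichlet eigenfrequency.*

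**Proof.** If $q_k(\sigma,\sigma)=0$, the outgoing potential of $\sigma$ has zero far field. By Rellich's lemma it vanishes outside $\Omega$. Since $m(k)=0$, it also vanishes inside, and so $\sigma=0$.

Suppose that $p_k+cq_k$ is coercive for no $c$. Then there are unit vectors $\sigma_j$ with $(p_k+jq_k)(\sigma_j,\sigma_j)\leqslant1/j$. It follows that $q_k(\sigma_j,\sigma_j)\to0$, so $\sigma_j\to0$ weakly. As $P(k)-I$ is compact, $p_k(\sigma_j,\sigma_j)\to1$, a contradiction.

The set of $c$ for which coercivity holds is thus nonempty. It is open, is stable under increasing $c$, and is bounded below because $q_k\ne0$. By (2.2), this gives $\ell_*(k)$. The last assertion follows from (3.2), applied for each fixed $\ell$. □

## 4. Star-shaped domains

We call $\Omega$ *strictly star-shaped* if, for some choice of origin, $x\cdot n\geqslant a_0>0$ almost everywhere on $\Gamma$. Every bounded convex domain has this property.

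**Theorem 4.1.** *Let $\Omega$ be strictly star-shaped. There are $k_0\geqslant0$ and an integer $n_0$ such that*

$$N_{sp}(k)=N(k)+\nu(k)+n_0\qquad\text{for }k>k_0. \tag{4.1}$$

*For $d=3$, one may take $k_0=n_0=0$. In both dimensions,*

$$N_{sp}(k)=(2\pi)^{-d}\omega_d|\Omega|k^d+O(k^{d-1}\ln k). \tag{4.2}$$

**Proof.** We use the following results of Verchota (see [20]). The Laplace single-layer operator, with $\ell>\operatorname{diam}\Omega$ when $d=2$, is an isomorphism from $L^2(\Gamma)$ onto $H^1(\Gamma)$. For an $L^2$ density, the gradient of the potential has nontangential limits from both sides. Their mean is the principal value integral, which converges in $L^2(\Gamma)$.

Let $\sigma\in\mathcal S_k$ be real, and put $u=G_k\sigma$. The difference between $u$ and the Laplace potential of $\sigma$ lies in $H^3_{loc}$. Since $u|_\Gamma=0$, it follows that $\sigma\in L^2(\Gamma)$, and the limit formulae apply to $u$. The interior limit of $\nabla u$ is zero, so the exterior limit is $-\sigma n$. The principal value of $\nabla u$ is therefore $-\frac12\sigma n$.

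By scaling,

$$k\,\partial_kG_k=(d-2)G_k+r\,\partial_rG_k+kc'(k)\operatorname{Im}E_k.$$

Write $r\,\partial_rG_k=(x-x')\cdot\nabla_xG_k$ and interchange $x$ and $x'$ in the second term. The integral of $r\,\partial_rG_k$ against $\sigma(x)\sigma(x')$ becomes $2\int_\Gamma\sigma\,x\cdot\mathrm{p.v.}\nabla u\,d\Gamma$. Since $b_k(\sigma,\sigma)=0$, we obtain

$$k\,\partial_kb_k(\sigma,\sigma)=-\int_\Gamma(x\cdot n)\,\sigma^2\,d\Gamma+kc'(k)\,q_k(\sigma,\sigma). \tag{4.3}$$

For $d=3$, the last term is absent. For $d=2$, we have $kc'(k)=2/\pi$. The bound $|J_0(t)|\leqslant Ct^{-1/2}$ and Schur's test give $q_k(\sigma,\sigma)\leqslant Ck^{-1/2}\|\sigma\|^2_{L^2(\Gamma)}$. Thus $\partial_kb_k$ is negative definite on $\mathcal S_k$ for $k>k_0$. By Lemma 2.1, it is positive definite on $\mathcal T_k$.

Hence $\partial_kb_k$ has signature $(m(k),s(k))$ on $\ker b_k$. First-order perturbation theory now shows that both inequalities in (3.2) are equalities. Summation gives (4.1), and (4.2) follows from (2.1) and (2.5). □

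## 5. Upper estimates

In this section, $\Omega\subset R^2$ is an arbitrary bounded Lipschitz domain. The sign in (4.3) is now unknown, and we count the zeros of a determinant instead.

Let $Q(z)$ represent the form with kernel $\frac14J_0(zr)$. Then

$$B(z)=A(z)+(c(z)-i)Q(z),\qquad \operatorname{Im}z\geqslant0,\quad z\neq0. \tag{5.1}$$

The estimates in Lemma 2.2 and in the proof of Lemma 5.1 show that $B(z)-I$ is locally bounded in trace norm for $z\ne0$. Since $B$ is entire, so is

$$D_K(z)=\det B(z).$$

It satisfies $|D_K(\bar z)|=|D_K(z)|$, and it vanishes at $k>0$ to order at least $m(k)+s(k)$. We shall use the inequality (see [19])

$$\Big|\det\Big(I+\sum_jY_j\Big)\Big|\leqslant\prod_j\det(I+|Y_j|) \tag{5.2}$$

for trace class operators $Y_j$. We set $T=K^{1/3}$.

**Lemma 5.1.** *We have $\ln|D_K(z)|\leqslant CK^2$ for $|z|=8K$. Moreover, uniformly for $K/2\leqslant k\leqslant4K$ and $|t|\leqslant T$,*

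$$\ln|D_K(k+it)|\leqslant\big(|\operatorname{conv}\Omega|+o(1)\big)kT,\qquad K\to\infty. \tag{5.3}$$

**Proof.** We may assume that $z=k+it$ has $t\geqslant0$. By (2.6) and (5.2), the term $A(z)-I$ contributes $O(K\ln K)$ to $\ln|D_K|$. It remains to split $(c(z)-i)Q(z)$ into operators of rank one.

Fix a small $\delta>0$, and let $U$ be the $\delta$-neighbourhood of $\Gamma$. A form with kernel $f(x)\tilde f(x')$ has norm at most $C_\delta K^2\|f\|_{C^1(U)}\|\tilde f\|_{C^1(U)}$.

For the first assertion, use the addition theorem

$$J_0(z|x-x'|)=\sum_{j\in Z}J_j(z|x|)J_j(z|x'|)e^{ij(\arg x-\arg x')}$$

and the bound $|J_j(\zeta)|\leqslant e^{|\zeta|}|\zeta/2|^{|j|}/|j|!$. There are $O(K)$ terms of norm at most $e^{CK}$, and the norms of the others have a bounded sum. Now (5.2) gives the bound $CK^2$.

For (5.3), we use a windowed Fourier expansion of the type introduced in [6]. Write $\omega=(\cos\vartheta,\sin\vartheta)$ and $\omega^\perp=d\omega/d\vartheta$. Cover the circle by $J$ equally spaced arcs $I_j$ of length $L=2\pi(1+\delta)/J$, with central directions $\omega_j$. Take $J$ so large that $|\omega-\omega_j||x|\leqslant\delta/2$ on $I_j\times U$. Choose functions $g_j,\tilde g_j$ of Gevrey class 2, compactly supported in $I_j$, with $\sum_jg_j\tilde g_j=1$. Parseval's identity on each arc gives

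$$J_0(z|x-x'|)=\frac1{2\pi}\int_0^{2\pi}e^{iz\omega\cdot(x-x')}d\vartheta=\frac1{2\pi L}\sum_j\sum_{\mu\in(2\pi/L)Z}f_{j\mu}(x)\tilde f_{j\mu}(x'),$$

where

$$f_{j\mu}(x)=\int g_je^{i(z\omega\cdot x-\mu\vartheta)}d\vartheta,\qquad \tilde f_{j\mu}(x')=\int\tilde g_je^{-i(z\omega\cdot x'-\mu\vartheta)}d\vartheta.$$

Let $\Lambda_{j\mu}$ be the line $\omega_j^\perp\cdot x=\mu/k$. In the rest of this proof, $C_1$ and $c_1>0$ denote constants that may depend on $\delta$.

Suppose that $x\in U$ is at distance at least $\delta$ from $\Lambda_{j\mu}$. Then $|k\omega^\perp\cdot x-\mu|\geqslant c_1(K+|\mu|)$ on $I_j$. A Gevrey function of class 2 has an extension to $\vartheta+i\eta$, supported in an arbitrarily thin rectangle over $I_j$, whose $\bar\partial$-derivative is $O(e^{-c_1/|\eta|})$ (see [7]). On one side of the real axis, the exponential in $f_{j\mu}$ has modulus at most $e^{C_1T-c_1(K+|\mu|)|\eta|}$. Stokes' formula on that side gives

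$$|f_{j\mu}(x)|+|\nabla f_{j\mu}(x)|\leqslant C_1e^{C_1T-c_1\sqrt{K+|\mu|}}. \tag{5.4}$$

The same holds for $\tilde f_{j\mu}$. Since $T=o(\sqrt K)$, the terms whose lines are at distance at least $\delta$ from $U$ have total trace norm $o(1)$.

At points of $U$ within distance $\delta$ of $\Lambda_{j\mu}$, we estimate directly:

$$|f_{j\mu}|+|\nabla f_{j\mu}|\leqslant C_1Ke^{-t\omega_j\cdot x+\delta T/2},\qquad |\tilde f_{j\mu}|+|\nabla\tilde f_{j\mu}|\leqslant C_1Ke^{t\omega_j\cdot x'+\delta T/2}.$$

The projections of these points onto $\Lambda_{j\mu}$ lie in the $2\delta$-neighbourhood $\mathcal C_\delta$ of $\operatorname{conv}\Omega$. Let $l_{j\mu}$ be the length of $\Lambda_{j\mu}\cap\mathcal C_\delta$. Together with (5.4), these bounds show that each remaining term of $(c(z)-i)Q(z)$ has norm at most $C_1K^5e^{T(l_{j\mu}+\delta)}$.

For each $j$, the lines have spacing $2\pi/Lk$. The number of remaining terms is therefore at most $Ck$ for large $K$, with $C$ independent of $\delta$. The chord length is a unimodal function of $\mu$, so

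$$\sum_{j,\mu}l_{j\mu}\leqslant J\frac{Lk}{2\pi}|\mathcal C_\delta|+C_1=(1+\delta)k|\mathcal C_\delta|+C_1.$$

By (5.2),

$$\ln|D_K(z)|\leqslant\big((1+\delta)|\mathcal C_\delta|+C\delta\big)kT+C_1K\ln K.$$

Since $\delta$ is arbitrary, (5.3) follows. □

Jensen's formula also requires a lower bound on the real axis. This is where exceptional values of $\ell$ arise. We write $\ln^-t=\max(-\ln t,0)$.

**Lemma 5.2.** *For almost every $\ell>0$, as $K\to\infty$ through powers of two,*

$$\int_{K/2}^{4K}\ln^-|D_K(k)|\,dk=o(K^2T).$$

**Proof.** The function $\det A(z)$ is holomorphic in the half-annulus in (2.6) and continuous up to its boundary. It equals one at $iK$, and the logarithm of its modulus is at most $CK\ln K$. Harmonic measure at $iK$ has density at least $1/CK$ on $[K/2,4K]$. By subharmonicity,

$$\int_{K/2}^{4K}\ln^-|\det A(k)|\,dk\leqslant CK^2\ln K. \tag{5.5}$$

For fixed $k$, put $F(\zeta)=\det(P(k)+\zeta Q(k))$, so that $F(i)=\det A(k)$. By Lemma 2.2, $\ln|F|\leqslant CK\ln K$ in the upper half-disk of radius $4\ln K$. In this half-disk, harmonic measure at $i$ has density at least $1/(C\ln^2K)$ on $[-2\ln K,2\ln K]$.

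For $|\alpha|\leqslant\alpha_0$ and large $K$, this interval contains $c(k)$. Therefore

$$\int_{-\alpha_0}^{\alpha_0}\ln^-|D_K(k)|\,d\alpha\leqslant C\ln^2K\,\big(K\ln K+\ln^-|\det A(k)|\big).$$

By (5.5), the integral of this expression over $k$ is $O(K^2\ln^3K)$. After division by $K^2T$, these bounds are summable over powers of two. The assertion follows for almost every $\alpha\in[-\alpha_0,\alpha_0]$, and $\alpha_0$ is arbitrary. □

**Theorem 5.1.** *Let $\Omega\subset R^2$ be a bounded Lipschitz domain. For every $\ell$, we have $N_{sp}(k)=O(k^2)$. For almost every $\ell$, the inequalities (1.4) hold.*

**Proof.** For $K\geqslant\kappa_0$, we have $B(i\kappa_0)=A(i\kappa_0)\geqslant I$, and so $D_K(i\kappa_0)\geqslant1$. Jensen's formula and the first part of Lemma 5.1 show that $D_K$ has $O(K^2)$ zeros in $|z|\leqslant K$. This proves the first assertion.

The lower bound in (1.4) follows from Corollary 3.1. For the upper bound, fix $\ell$ as in Lemma 5.2.

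Let $\chi\geqslant0$ be a $C^2$ function whose support is an interval in $(1/2,4)$. Assume that $\chi$ is positive inside this interval and convex near its endpoints. Then $\chi''+\lambda^2\chi\geqslant0$ for some $\lambda>0$. Define

$$\psi(k+it)=\chi(k/K)\,\frac K\lambda\sinh\frac{\lambda(T-|t|)}K\quad\text{for }|t|\leqslant T,$$

and put $\psi=0$ elsewhere. Its distributional Laplacian is

$$\Delta\psi=\chi(k/K)\big(\delta_{t=T}+\delta_{t=-T}-2\cosh(\lambda T/K)\,\delta_{t=0}\big)+\mathfrak m,$$

where $\mathfrak m$ is a nonnegative measure in the strip $|t|\leqslant T$, of mass $O(T^2/K)$.

Let $z_j$ be the zeros of $D_K$. Then $2\pi\sum_j\psi(z_j)=\int\ln|D_K|\,\Delta\psi$. On the left, we keep only the real zeros. On the right, we use Lemma 5.2 on the line $t=0$ and (5.3) elsewhere. This gives

$$2\pi T\sum_k\big(m(k)+s(k)\big)\chi(k/K)\leqslant2T|\operatorname{conv}\Omega|\int\chi(k/K)\,k\,dk+O(T^3)+o(K^2T).$$

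Let $\chi$ approximate from above the indicator function of $[1,\beta]$, where $1<\beta\leqslant2$. We obtain

$$\sum_{K\leqslant k\leqslant\beta K}\big(m(k)+s(k)\big)\leqslant\frac{|\operatorname{conv}\Omega|}{2\pi}(\beta^2-1)K^2+o(K^2).$$

By monotonicity in $\beta$, this estimate is uniform in $\beta$. Summing over dyadic intervals yields

$$N(k)+N_{sp}(k)\leqslant\frac{|\operatorname{conv}\Omega|}{2\pi}k^2+o(k^2).$$

Subtracting (2.1) completes the proof. □

## 6. A trapping example

By Theorem 4.1, the lower bound in (1.4) is attained by strictly star-shaped domains. For these, the ratio $|\Omega|/|\operatorname{conv}\Omega|$ takes every value in $(0,1]$. We now show that simply connected domains also come arbitrarily close to the upper bound.

For $\tau>0$ and $0<\delta<1/4$, set

$$H=\{|x|<1,\ x_2>0\},\qquad H_\tau=\{|x|<1+\tau,\ x_2>-\tau\},$$

$$\Omega=H_\tau\setminus\big(\overline H\cup([-\delta,\delta]\times[-\tau,0])\big). \tag{6.1}$$

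This is a simply connected Lipschitz domain, namely a wall around the half-disk $H$ with one narrow opening. Its convex hull is $H_\tau$. The cavity traps rays in the same way as Bunimovich's mushroom (see [1]), and we use the associated quasimodes as in [11].

We need a form of Wigner's causality inequality (see [21]). Write $b_{k,\alpha}$ and $\nu(k,\alpha)$ to display the dependence on $\alpha$, and put $\|\sigma\|_*=\|\sigma\|_{H^{-2}(R^2)}$.

**Lemma 6.1.** *There is $C_0$ such that, for bounded $\alpha$, large $K$ and $K\leqslant k\leqslant2K$,*

$$\partial_kb_{k,\alpha}(\sigma,\sigma)+K^{C_0}q_k(\sigma,\sigma)\geqslant K^{-C_0}\|\sigma\|_*^2. \tag{6.2}$$

**Proof.** Define a function with values in $L^2(S^1)$ by

$$F(t)=\frac{\sqrt{kt}}{\sqrt2\,\pi(t+k)}\,\hat\sigma(t\,\cdot).$$

Put $q=q_k(\sigma,\sigma)=\pi\|F(k)\|^2$. Differentiating the principal value gives the finite part integral

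$$\partial_kp_k(\sigma,\sigma)=\mathrm{f.p.}\int_0^\infty\frac{\|F(t)\|^2}{(t-k)^2}\,dt.$$

Because $\sigma$ has fixed compact support, every derivative of $\hat\sigma$ is $O((1+|\xi|)^2\|\sigma\|_*)$. Set

$$\mathcal I=\int_{|t-k|>1}\frac{\|F(t)\|^2}{(t-k)^2}\,dt+\int_{|t-k|<1}\frac{\|F(t)-F(k)\|^2}{(t-k)^2}\,dt.$$

On $|t-k|<1$, write $F(t)=F(k)+(F(t)-F(k))$ and use the bound on $F''$. This shows that

$$|\partial_kp_k(\sigma,\sigma)-\mathcal I|\leqslant K^Cq^{1/2}\|\sigma\|_*.$$

The quantity $|\partial_k(c(k)q_k(\sigma,\sigma))|$ satisfies the same bound. Finally, the inequality $|t^2-k^2|\leqslant k^2(1+t^2)$ gives $\|\sigma\|_*^2\leqslant K^C(\mathcal I+q)$. Hence

$$\partial_kb_{k,\alpha}(\sigma,\sigma)\geqslant K^{-C}\|\sigma\|_*^2-q-K^Cq^{1/2}\|\sigma\|_*,$$

and Young's inequality gives (6.2). □

**Theorem 6.1.** *For the domain (6.1) and almost every $\ell$,*

$$\liminf_{k\to\infty}\frac{4\pi N_{sp}(k)}{k^2}\geqslant2|\operatorname{conv}\Omega|-|\Omega|-(48+4\tau)\delta. \tag{6.3}$$

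**Proof.** *Step 1. Quasimodes.* The normalized Dirichlet eigenfunctions $\varphi$ of $H$ are multiples of $J_j(\kappa|x|)\sin(j\arg x)$, $j\geqslant1$. Retain those with $j\geqslant6\delta\kappa$. For a radial cutoff $\zeta$ supported in $|x|<3\delta$, the angular derivative gives

$$\|\nabla(\zeta\varphi)\|^2\geqslant4\kappa^2\|\zeta\varphi\|^2,$$

while integration by parts gives

$$\|\nabla(\zeta\varphi)\|^2-\kappa^2\|\zeta\varphi\|^2=\|\varphi\nabla\zeta\|^2.$$

Iterating with nested cutoffs shows that the $H^1$ norm of $\varphi$ on $|x|<2\delta$ is $O(\kappa^{-\infty})$.

Multiply each retained $\varphi$ by a fixed cutoff that vanishes for $|x|\leqslant\delta$ and equals one for $|x|\geqslant2\delta$, and extend it by zero. Add to this family the zero extensions of all Dirichlet eigenfunctions of $\Omega$. We obtain real functions $v_i$ that vanish on $\Gamma$ and satisfy

$$(-\Delta-\kappa_i^2)v_i=\sigma_i+\rho_i,\qquad \sigma_i\in X.$$

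For frequencies in $[K,2K]$, we have $\|\rho_i\|_{L^2}=O(K^{-\infty})$ and $\int v_iv_{i'}=\delta_{ii'}+O(K^{-\infty})$.

Each $J_j$, $j\geqslant1$, has at most $k/\pi$ positive zeros below $k$. Thus at most $6\delta k^2/\pi$ eigenfunctions with $\kappa\leqslant k$ have been discarded. The counting function $N_*$ of the $\kappa_i$ therefore satisfies

$$4\pi N_*(k)\geqslant(|\Omega|+|H|-24\delta)k^2-o(k^2). \tag{6.4}$$

*Step 2. Short windows.* Let $K$ be a large power of two. Consider the $O(K^2)$ frequencies $\kappa_i\in[K+1,2K-1]$. By (2.1), those omitted at the ends of $[K,2K]$ number $o(K^2)$.

Let $w=K^{-p}$, where $p$ is a large fixed number. Choose a translate of the grid $wZ$ that stays at distance at least $wK^{-3}$ from all these frequencies. By (5.5), we may also require $\det A(k)\ne0$ at its points in $[K,2K]$. This grid does not depend on $\alpha$.

Let $[k_-,k_+]$ be a grid interval containing $M\geqslant1$ of the $\kappa_i$. Put

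$$\varepsilon=K^{C_0}w,\qquad b_-=b_{k_-,\alpha},\qquad b_+=b_{k_+,\alpha+\varepsilon},$$

and let $G_\pm$ be the corresponding kernels. Since $\partial_\alpha b_{k,\alpha}=q_k$, integration of (6.2) along the segment joining the two parameter pairs gives

$$b_+-b_-\geqslant wK^{-C_0}\|\cdot\|_*^2. \tag{6.5}$$

We claim that

$$\nu(k_-,\alpha)-\nu(k_+,\alpha+\varepsilon)\geqslant M. \tag{6.6}$$

In what follows, the exponents $C$ are independent of $p$. Fix a ball containing $\overline{H_\tau}$. The operator $G_k$ and its first derivatives in $k$ and $\alpha$ map $H^{-2}$ distributions supported in this ball into $L^2$ of the ball, with norm at most $K^C$. This follows from the Fourier representation: the multipliers are $O(K^C|\xi|^{-2})$ for $|\xi|>2k$, and for $|\xi|\leqslant2k$ they act on smooth functions with polynomially bounded derivatives.

By Lemma 2.1, $G_\pm\sigma_i=v_i+O(K^Cw)$ in $L^2$ of the ball, for the $M$ indices in the window. Hence

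$$X=\operatorname{span}\{\sigma_i\}\oplus X',\qquad X'=\Big\{\sigma':\int v_i\,G_-\sigma'\,dx=0\text{ for all these }i\Big\},$$

and the $\sigma_i$ are linearly independent. For $\sigma=\sum a_i\sigma_i$ and $\sigma'\in X'$, the second identity in (2.3) gives

$$b_\pm(\sigma,\sigma)=\sum_i(k_\pm^2-\kappa_i^2)|a_i|^2+O(K^Cw^2)|a|^2,$$

$$|b_\pm(\sigma,\sigma')|\leqslant K^Cw^2|a|\,\|\sigma'\|_*.$$

Here $\pm(k_\pm^2-\kappa_i^2)\geqslant2wK^{-2}$. Define $\tilde b=b_-+\frac12wK^{-C_0}\|\cdot\|_*^2$ on $X'$. For $p$ large enough, Young's inequality and (6.5) yield

$$b_-(\sigma+\sigma',\sigma+\sigma')\leqslant-wK^{-2}|a|^2+\tilde b(\sigma',\sigma'),$$

$$b_+(\sigma+\sigma',\sigma+\sigma')\geqslant\tilde b(\sigma',\sigma').$$

Thus the index of $b_-$ is at least $M$ plus that of $\tilde b$, while the index of $b_+$ is at most that of $\tilde b$. This proves (6.6).

*Step 3. Removing the shift in $\alpha$.* The integer $\nu(k_+,\alpha)$ is nonincreasing in $\alpha$. By (2.5), it is $O(K\ln K)$ for bounded $\alpha$. Hence the set of $\alpha\in[-\alpha_0,\alpha_0]$ for which $\nu(k_+,\alpha)\ne\nu(k_+,\alpha+\varepsilon)$ has measure $O(\varepsilon K\ln K)$.

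There are $O(K^2)$ occupied windows. For $p>C_0+4$, the total measures are summable over powers of two. By the Borel–Cantelli lemma, for almost every $\alpha$ and all large $K$, every occupied window satisfies

$$\nu(k_-,\alpha)-\nu(k_+,\alpha)\geqslant M.$$

We may also assume that all the forms $b_{k_\pm,\alpha}$ are nonsingular. Indeed, $\det(P(k_\pm)+\zeta Q(k_\pm))$ is entire in $\zeta$ and nonzero at $\zeta=i$, so only countably many $\alpha$ are excluded.

*Step 4. Counting.* List in increasing order the endpoints of the occupied windows below $k$. Along this list, the total decrease of $\nu$ is at least $N_*(k)-o(k^2)$. Since $\nu\geqslant0$, its total increase is also at least $N_*(k)-o(k^2)$.

Between two nonsingular frequencies, the change of $\nu$ is at most the sum of the dimensions of the intervening kernels. Therefore

$$N(k)+N_{sp}(k)\geqslant2N_*(k)-o(k^2).$$

Now (6.3) follows from (2.1), (6.4) and $|H|=|\operatorname{conv}\Omega|-|\Omega|-2\tau\delta$. □

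As $\delta\to0$, the ratio $|\Omega|/|\operatorname{conv}\Omega|$ tends to $1-|H|/|H_\tau|$, which takes every value in $(0,1)$ as $\tau$ varies. This proves the optimality of the upper bound in (1.4). Taking $\tau=\delta$ small makes $\liminf N_{sp}(k)/N(k)$ arbitrarily large, for almost every $\ell$.

## 7. Conclusions

We have counted the wavenumbers at which the real single-layer equation of the MRBEM loses unique solvability. The consequences for the method are as follows.

(1) No continuous family of real symmetric fundamental solutions removes the spurious frequencies on any bounded Lipschitz domain in two or three dimensions. For the MRM kernel, mesh refinement does not remove them either.

(2) For the MRM kernel on a strictly star-shaped domain, asymptotically one half of the singular frequencies are true ones. On a general planar Lipschitz domain, for almost every $\ell$, the true fraction lies asymptotically between $|\Omega|/(2|\operatorname{conv}\Omega|)$ and $1/2$. Both bounds are optimal.

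(3) On a simply connected planar domain, at a fixed wavenumber that is not a Dirichlet eigenfrequency, the variational equations of [15] become coercive when $\ell>\ell_*(k)$. No single choice of $\ell$ works for all such wavenumbers.

We have not decided whether exceptional values of $\ell$ actually occur in Theorems 5.1 and 6.1, or whether $N_{sp}(k)/k^2$ converges on every planar Lipschitz domain.
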